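# A Short Convergence Proof for the Relaxed Bregman Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pierro and Iusem proved that the relaxed Bregman method minimizes a Bregman function subject to linear inequalities, provided that the problem is feasible, the function is strongly zone consistent, the relaxation parameters lie in $[\epsilon,1]$ for some $\epsilon>0$, and the control is almost cyclical. A short, self-contained proof of their theorem is given. An explicit Lyapunov function shows first that the primal iterates converge, whatever the order of the constraints. Feasibility and optimality are then read off at the limit. Of almost cyclicality, the proof needs only that every constraint be used infinitely often.

**Key Words.** Bregman's method, row-action methods, underrelaxation, linearly constrained convex programming, Lyapunov functions.

## 1. Introduction

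This note concerns the problem

$$\min f(x),\qquad \text{s.t. } Ax\le b,\quad x\in\bar S, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f$ is a Bregman function with zone $S$ (Definition 2.1). Bregman (Ref. 1) solved (1) by a primal-dual iteration that treats one inequality at a time, and Censor and Lent (Ref. 2) extended his analysis to almost cyclical control. De Pierro and Iusem introduced relaxation parameters and showed that convergence survives underrelaxation (Ref. 3, Theorem 4.1). Theirs is the theorem reproved here.

The proof in Ref. 3 consists of eleven propositions and three corollaries, and it imports several lemmas from Ref. 2. Its plan is to show that every cluster point is optimal and to deduce convergence at the end. A convergent subsequence may miss some of the constraints, so it has to be extended over blocks of consecutive iterations, and the relaxation parameters and multipliers have to be followed through these blocks. A textbook account of the method is given in Sections 6.3 and 6.8 of Ref. 4, and the cluster-point plan is still used in recent work (Ref. 5). Tseng and Bertsekas (Ref. 6) and Kiwiel (Ref. 7) treat methods of this kind within a general theory of dual coordinate ascent for possibly nondifferentiable costs.

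The proof below establishes convergence first. It uses one identity, (14), twice. At a feasible point, the identity shows that certain numbers $d_k\ge0$ are summable. At a cluster point $x^*$, not yet known to be feasible, it shows that

$$D(x^*,x^k)+\sum_{j\ge k}d_j$$

cannot increase once it is small; here $D$ is the Bregman distance. So the whole sequence converges, and each constraint can then be examined separately at the limit. The argument needs no dual function, no blocks of iterations, and no lemma from the works cited.

Several ingredients are borrowed. The numbers $d_k$ are the Lagrangian increments of Refs. 1–3, and their summability is the classical estimate of those papers. Showing that one cluster point captures the whole sequence is a familiar approach in feasibility problems (Refs. 8 and 9). Adding the tail of a series is the usual device for quasi-Fejér sequences. The closest antecedent is Kiwiel's paper, which obtains convergence under a free order of the constraints, so that extension is not claimed as new. As I recall it, his analysis also relies on summable products of multiplier changes and residuals; I have not compared the two arguments line by line. The contribution here is the reduction of the proof to a sign computation (Proposition 4.1) and the one-step inequality (17).

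Section 2 collects the definitions, and Section 3 states the algorithm. Section 4 contains the convergence proof, and Section 5 compares it with the original.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\bar S$ denotes closure, and $e^i$ is the $i$th unit vector of $\mathbb R^m$. The rows $a^i$ of $A$ are nonzero. We write

$$s(x)=b-Ax,\qquad C=\{x: s(x)\ge0\},\qquad H_i=\{x: s_i(x)=0\}.$$

## 2. Bregman Functions and Projections

Let $S\subseteq\mathbb R^n$ be nonempty, open, and convex. For $f:\bar S\to\mathbb R$ differentiable on $S$, put

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\bar S,\ y\in S.$$

The two definitions of this section are those of Refs. 2 and 3.

**Definition 2.1.** The function $f$ is a *Bregman function with zone $S$* if:

- **(B1)** $f$ is continuous and strictly convex on $\bar S$, and continuously differentiable on $S$;
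- **(B2)** the functions $D(x,\cdot)$ and $D(\cdot,y)$ have bounded sublevel sets, for all $x\in\bar S$ and $y\in S$;
- **(B3)** if $y^k\in S$ and $y^k\to y$, then $D(y,y^k)\to0$;
- **(B4)** if $y^k\in S$, $y^k\to y$, $\{x^k\}\subseteq\bar S$ is bounded, and $D(x^k,y^k)\to0$, then $x^k\to y$.

From now on, $f$ is such a function. By (B1), $D(x,y)\ge0$, with equality only for $x=y$. Expanding the definition of $D$ gives, for $u,v\in S$ and $y\in\bar S$,

$$\langle\nabla f(u)-\nabla f(v),u-v\rangle=D(u,v)+D(v,u)\ge0, \tag{2}$$

$$D(y,u)=D(y,v)-D(u,v)+\langle\nabla f(u)-\nabla f(v),u-y\rangle. \tag{3}$$

By (2), $\nabla f$ is injective on $S$. Formula (3) is the well-known three-point identity (Ref. 10). Condition (B4) will be used in the following form.

**Proposition 2.1.** For every bounded $K\subseteq\bar S$ and every $\rho>0$, there is a $\delta>0$ such that

$$u\in K,\quad v\in K\cap S,\quad D(u,v)<\delta\quad\Longrightarrow\quad\|u-v\|<\rho .$$

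**Proof.** If not, there are bounded sequences with $D(u^k,v^k)\to0$ and $\|u^k-v^k\|\ge\rho$. Along a subsequence, $v^k$ converges. By (B4), $u^k$ has the same limit along it, which is impossible. □

The *Bregman projection* of $y\in S$ on a hyperplane $H$ that meets $\bar S$ is the minimizer of $D(\cdot,y)$ over $H\cap\bar S$. It exists and is unique by (B1) and (B2).

**Definition 2.2.** The function $f$ is *strongly zone consistent* with respect to $H$ if, for every $y\in S$, the projections of $y$ on $H$ and on all parallel hyperplanes between $y$ and $H$ belong to $S$.

If a projection $p$ of $y$ lies in the open set $S$, then $\nabla f(p)-\nabla f(y)$ is normal to the hyperplane, by Lagrange's rule.

## 3. The Relaxed Method

Let $f$ be strongly zone consistent with respect to each $H_i$. Fix a control sequence $i(k)\in\{1,\dots,m\}$ and parameters $\alpha_k\in[\epsilon,1]$, where $\epsilon>0$. The algorithm of Ref. 3 starts from a pair such that

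$$x^0\in S,\qquad z^0\in\mathbb R^m_+,\qquad\nabla f(x^0)=-A^Tz^0. \tag{4}$$

In formulas about step $k$, we abbreviate $i(k)$ to $i$. Let $p^k$ be the Bregman projection of $x^k$ on the relaxed hyperplane

$$H(k)=\{x: s_i(x)=(1-\alpha_k)s_i(x^k)\}. \tag{5}$$

This hyperplane lies between $x^k$ and $H_i$. Hence $p^k\in S$, and a number $\beta_k$ is determined by

$$\nabla f(p^k)=\nabla f(x^k)+\beta_ka^i. \tag{6}$$

The next pair is given by

$$c_k=\min\{z_i^k,\beta_k\}, \tag{7}$$

$$\nabla f(x^{k+1})=\nabla f(x^k)+c_ka^i, \tag{8}$$

$$z^{k+1}=z^k-c_ke^i. \tag{9}$$

An immediate induction gives

$$z^k\ge0,\qquad\nabla f(x^k)=-A^Tz^k. \tag{10}$$

The next proposition is needed only to see that the iteration never breaks down.

**Proposition 3.1.** If $x^k\in S$ and $z^k\ge0$, then (8) has exactly one solution $x^{k+1}\in S$.

**Proof.** Uniqueness follows from the injectivity of $\nabla f$. If $c_k=\beta_k$, take $p^k$; if $c_k=0$, take $x^k$. Otherwise $0<c_k<\beta_k$. Put $t=c_k/\beta_k$. Up to additive constants, $g(x)=f(x)-\langle\nabla f(x^k)+c_ka^i,x\rangle$ equals each of

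$$D(x,x^k)-c_k\langle a^i,x\rangle,\qquad D(x,p^k)+(\beta_k-c_k)\langle a^i,x\rangle,\qquad(1-t)D(x,x^k)+tD(x,p^k).$$

By the third form and (B2), $g$ has a minimizer $u$ on $\bar S$. Using the first form in $g(u)\le g(x^k)$ and the second in $g(u)\le g(p^k)$, we get

$$\langle a^i,x^k\rangle\le\langle a^i,u\rangle\le\langle a^i,p^k\rangle .$$

So the hyperplane through $u$ parallel to $H_i$ lies between $x^k$ and $H_i$. By the first form, $u$ is the projection of $x^k$ on it. Therefore $u\in S$ and $\nabla g(u)=0$, which is (8). □

## 4. Convergence Results

The assumptions of Section 3 remain in force. Put

$$w_k=s_i(x^{k+1})-\theta_k\langle a^i,x^{k+1}-x^k\rangle,\qquad\theta_k=\frac{1-\alpha_k}{\alpha_k}\in[0,1/\epsilon]. \tag{11}$$

**Proposition 4.1.** For every $k$:

- (a) $w_k\ge0$, and $w_k>0$ implies $z_i^{k+1}=0$;
- (b) $c_ks_i(x^{k+1})\ge0$.

**Proof.** By (11), and since $p^k\in H(k)$,

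$$\alpha_kw_k=s_i(x^{k+1})-(1-\alpha_k)s_i(x^k)=\langle a^i,p^k-x^{k+1}\rangle .$$

If $c_k=\beta_k$, then $x^{k+1}=p^k$ and $w_k=0$. Otherwise $0\le c_k=z_i^k<\beta_k$. Then $z_i^{k+1}=0$, and (6), (8), (2) give

$$(\beta_k-c_k)\alpha_kw_k=\langle\nabla f(p^k)-\nabla f(x^{k+1}),p^k-x^{k+1}\rangle\ge0 .$$

This proves (a), and $c_kw_k\ge0$ in both cases. By (11) and (8),

$$c_ks_i(x^{k+1})=c_kw_k+\theta_k\langle\nabla f(x^{k+1})-\nabla f(x^k),x^{k+1}-x^k\rangle, \tag{12}$$

so (b) follows from (2). □

Thus both terms of

$$d_k=D(x^{k+1},x^k)+c_ks_i(x^{k+1}) \tag{13}$$

are nonnegative. Apply (3) with $u=x^{k+1}$ and $v=x^k$. By (8), its last term is $c_k[s_i(y)-s_i(x^{k+1})]$, so

$$D(y,x^{k+1})=D(y,x^k)-d_k+c_ks_i(y),\qquad\text{for all }y\in\bar S. \tag{14}$$

**Proposition 4.2.** If $C\cap\bar S\ne\varnothing$, then $\{x^k\}$ converges, for any control sequence.

**Proof.** First take $y\in C\cap\bar S$. Since $c_ks_i(y)=\langle z^k-z^{k+1},s(y)\rangle$, summing (14) yields

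$$D(y,x^k)+\langle z^k,s(y)\rangle+\sum_{j<k}d_j=D(y,x^0)+\langle z^0,s(y)\rangle .$$

All terms on the left are nonnegative. Hence $\sum d_j<\infty$, and $\{x^k\}$ is bounded by (B2).

Now let $x^*\in\bar S$ be a cluster point, and define

$$E_k=D(x^*,x^k)+\sum_{j\ge k}d_j . \tag{15}$$

By (B3), $\liminf E_k=0$. Choose $\rho>0$ such that

$$|s_l(x^*)|\le2|s_l(x)|,\qquad\text{for }1\le l\le m\text{ and }\|x-x^*\|<2\rho. \tag{16}$$

This is possible because the inequality is trivial if $s_l(x^*)=0$, and otherwise holds near $x^*$ by continuity. Take $\delta$ from Proposition 2.1 for this $\rho$ and $K=\{x^*,x^0,x^1,\dots\}$.

Suppose that $E_k<\delta$. Then $D(x^*,x^k)<\delta$ and $D(x^{k+1},x^k)\le d_k<\delta$. So $x^*$ and $x^{k+1}$ are both at distance less than $\rho$ from $x^k$, and (16) applies to $x=x^{k+1}$. Identity (14) with $y=x^*$ gives

$$E_{k+1}-E_k=c_ks_i(x^*)-2d_k\le2|c_ks_i(x^{k+1})|-2d_k\le0. \tag{17}$$

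Hence $E_k$ is nonincreasing from the first time that it falls below $\delta$. Since $\liminf E_k=0$, we get $E_k\to0$. In particular $D(x^*,x^k)\to0$, and $x^k\to x^*$ by Proposition 2.1. □

It remains to identify the limit. A control is *almost cyclical* if, for some $r$, every index occurs in each block of $r$ consecutive steps. Such a control satisfies (iii) below, so the following statement contains Theorem 4.1 of Ref. 3.

**Theorem 4.1.** Assume that:

- (i) $f$ is a Bregman function with zone $S$;
- (ii) $f$ is strongly zone consistent with respect to $H_1,\dots,H_m$;
- (iii) each of the indices $1,\dots,m$ occurs infinitely often in $\{i(k)\}$;
- (iv) $0<\epsilon\le\alpha_k\le1$ for all $k$;
- (v) $C\cap\bar S\ne\varnothing$.

Then every sequence $\{x^k\}$ generated by (4)–(9) converges to the unique solution of (1).

**Proof.** By Proposition 4.2, $x^k\to x^*\in\bar S$. Fix an index $l$, and let $k\to\infty$ through the steps with $i(k)=l$. Since $\theta_k$ is bounded, (11) gives $w_k\to s_l(x^*)$.

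By Proposition 4.1(a), $s_l(x^*)\ge0$. Moreover, if $s_l(x^*)>0$, then every sufficiently late step that uses $l$ sets $z_l$ to zero, and the other steps leave $z_l$ unchanged. Hence $x^*\in C$, and $\langle z^k,s(x^*)\rangle=0$ for all large $k$.

For these $k$ and any $y\in C\cap\bar S$, the definition of $D$ and (10) give

$$f(y)-f(x^*)=D(y,x^k)-D(x^*,x^k)+\langle z^k,s(y)-s(x^*)\rangle\ge-D(x^*,x^k).$$

The right-hand side tends to zero by (B3). So $x^*$ solves (1), and strict convexity excludes any other solution. □

**Observation 4.1.** The overrelaxed case treated in Observation 4.1 of Ref. 3 requires only a change of constant. Allow $\epsilon\le\alpha_k\le\bar\alpha$, where $1\le\bar\alpha<2$. Assume that $p^k$ and $x^{k+1}$ exist in $S$ and that $D(x^k,x^{k+1})\le D(x^{k+1},x^k)$, for all $k$.

Proposition 4.1(a), the inequality $c_kw_k\ge0$, and (12) remain valid, and $\theta_k\in[1/\bar\alpha-1,\,1/\epsilon]$. With $\kappa=2/\bar\alpha-1\in(0,1]$, formulas (2), (12), (13) give

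$$d_k\ge\kappa D(x^{k+1},x^k),\qquad|c_ks_i(x^{k+1})|=|d_k-D(x^{k+1},x^k)|\le d_k/\kappa .$$

Multiply the series in (15) by $2/\kappa$. Then $E_k<\delta$ still implies $\|x^{k+1}-x^*\|<2\rho$, and (17) becomes

$$E_{k+1}-E_k\le2d_k/\kappa-(1+2/\kappa)d_k\le0 .$$

The rest of the proof is unchanged.

## 5. Final Remarks

The savings over Ref. 3 come from two sources. The first is the residual $w_k$, which describes full and truncated steps together. It makes the effective relaxation parameters and the comparison of Bregman parameters unnecessary (Propositions 4.1, 4.4, and 4.5 there).

The second is inequality (17), which gives convergence before anything is known about the limit. The interlacing of subsequences, the case analysis for feasibility, and the estimate that forces inactive multipliers to vanish (Propositions 4.8–4.10 there) are then replaced by the single limit $w_k\to s_l(x^*)$.

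No constraint qualification has been used, and $x^*$ may lie on the boundary of $S$. As in Ref. 3, convergence is asserted for the primal sequence only; the proof never needs $\{z^k\}$ to be bounded.

## References

1. BREGMAN, L. M., *The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming*, USSR Computational Mathematics and Mathematical Physics, Vol. 7, pp. 200–217, 1967.
2. CENSOR, Y., and LENT, A., *An Iterative Row-Action Method for Interval Convex Programming*, Journal of Optimization Theory and Applications, Vol. 34, pp. 321–353, 1981.
3. DE PIERRO, A. R., and IUSEM, A. N., *A Relaxed Version of Bregman's Method for Convex Programming*, Journal of Optimization Theory and Applications, Vol. 51, pp. 421–440, 1986.
4. CENSOR, Y., and ZENIOS, S. A., *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, New York, 1997; also arXiv:2609.24505.
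5. SONTHALIA, R., and GILBERT, A. C., *Project and Forget: Solving Large-Scale Metric Constrained Problems*, Journal of Machine Learning Research, Vol. 23, 2022; also arXiv:2005.03853.
6. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 16, pp. 462–481, 1991.
7. KIWIEL, K. C., *Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 22, pp. 326–349, 1997.
8. ELSNER, L., KOLTRACHT, I., and NEUMANN, M., *Convergence of Sequential and Asynchronous Nonlinear Paracontractions*, Numerische Mathematik, Vol. 62, pp. 305–319, 1992.
9. BAUSCHKE, H. H., and BORWEIN, J. M., *Legendre Functions and the Method of Random Bregman Projections*, Journal of Convex Analysis, Vol. 4, pp. 27–67, 1997.
10. CHEN, G., and TEBOULLE, M., *Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions*, SIAM Journal on Optimization, Vol. 3, pp. 538–543, 1993.
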